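# A SHARP SMOOTHNESS THRESHOLD FOR SHIFTING METHODS AT ALMOST EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

We determine how smooth a coercive, finite dimensional, nonconvex program has to be so that, for almost every feasible right-hand side, it can be solved by global unconstrained minimizations with a bounded penalty. The threshold is the exponent in Sard's theorem. Above it, a shifting method reaches accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ minimizations, and for $C^\infty$ data it converges quadratically, without any second order optimality condition. Below it, there are problems on which no such method approaches a solution. The main step is an improvement of Alexandrov's theorem for optimal value functions.

## 1. Introduction; main results

Let $f_0\colon\mathbf R^n\to\mathbf R$ and $f\colon\mathbf R^n\to\mathbf R^m$ be given, with $m\ge1$. We order $\mathbf R^m$ by the cone $\mathcal C=\{0\}^l\times\mathbf R_+^{m-l}$ and consider the problems

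$$f_0(x)\to\min!\quad\text{s.t.}\quad f(x)\le b. \tag{1.1}$$

Thus the first $l$ constraints are equations and the others are inequalities. We call $b$ *feasible* if some $x$ satisfies the constraints. The *primal functional* is
$$\chi(u)=\inf\{f_0(x)\mid f(x)\le u\}.$$
Throughout we put
$$d=n-\max\{l,1\}$$
and suppose $d\ge1$. We use the following coercivity condition.

**(A)** For some $r_0\ge0$, the function $f_0(x)+\frac{r_0}2\operatorname{dist}(f(x),-\mathcal C)^2$ tends to $+\infty$ as $|x|\to\infty$.

For $s=k+\alpha$, with $k$ an integer and $0\le\alpha<1$, the class $C^s$ consists of the $C^k$ functions whose derivatives of order $k$ are locally $\alpha$-Hölder. The problem is of class $C^s$ if $f_0$ and $f$ are.

Grossmann [9] studies methods built from auxiliary problems

$$f_0(x)+\varphi(v)\to\min!\quad\text{s.t.}\quad v\ge f(x)-b. \tag{1.2}$$

Eliminating $v$ leaves an unconstrained minimization in $x$. As in [9], solutions are always global ones. The generalized Everett theorem ([7], [9, Lemmas 1 and 2]) says that for a solution $(x,v)$ of (1.2),

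$$f_0(x)=\chi(b+v),\qquad v\ \text{ minimizes }\ \chi(b+\cdot)+\varphi. \tag{1.3}$$

So $x$ solves (1.1) with right-hand side $b+v$, and the task is to drive $v$ to zero. Shifting methods do this by translating a fixed function $\varphi$. Theorem 4 of [9] gives local superlinear convergence of such a method, provided that $\chi$ is convex and of class $C^2$ near $b$, and that $\chi''$ is available.

We ask how much of this regularity follows, at a typical $b$, from the smoothness of the data alone. A function $\chi$ has an *expansion of order $p$* at $b$ if there is a polynomial $\Pi$ of degree less than $p$ with
$$\chi(b+v)=\Pi(v)+O(|v|^p)\qquad(v\to0).$$

**THEOREM 1.** *Let the problem satisfy* (A) *and be of class $C^s$, $d+1\le s\le\infty$. Then at almost every feasible $b$ the following statements hold.*

(a) *$\chi(b+v)=\Pi(v)+o(|v|^2)$ with a polynomial $\Pi$ of degree at most two.*

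(b) *If $s>d+1$, then $\chi$ has an expansion of order $2+\beta$, where $\beta\in(0,1)$ depends only on $s,d,m$.*

(c) *$\chi$ has an expansion of every order $p<s/(d+1)$.*

Algorithm 1 of Section 2 is a finite difference form of the second order method of [9], with a rule for choosing the penalty. It uses $m+2$ minimizations per iteration.

**THEOREM 2.** *Let the problem satisfy* (A) *and be of class $C^s$, $s\ge d+1$. Then for almost every feasible $b$, Algorithm 1 increases the penalty only finitely often. Afterwards it either stops at a solution of* (1.1) *or generates a bounded sequence $\{x^k\}$ with*
$$f(x^k)\le b+v^k,\qquad |f_0(x^k)-\chi(b)|=O(|v^k|),\qquad |v^{k+1}|=o(|v^k|).$$
*If $s>d+1$, then $|v^{k+1}|=O(|v^k|^{1+\beta/2})$, so that accuracy $\varepsilon$ takes $O(\log\log(1/\varepsilon))$ minimizations. If $s>4(d+1)$, then $|v^{k+1}|=O(|v^k|^2)$. The constants depend on the problem, on $b$ and on the initial penalty.*

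**THEOREM 3.** *Fix $n,m,l$ with $d\ge1$. In each of the following cases there is a problem of class $C^s$ which satisfies* (A), *is feasible for all $b\in(0,1)^m$, and has the stated property.*

(a) *$1\le s<d+1$. For almost every $b\in(0,1)^m$ the following holds. If the gradients of $\varphi_1,\varphi_2,\dots$ have a common Lipschitz constant and $(x^k,v^k)$ solves* (1.2) *with $\varphi=\varphi_k$, then no accumulation point of $\{x^k\}$ solves* (1.1).

(b) *$s=d+1$. At almost every $b\in(0,1)^m$, $\chi$ has no expansion of order greater than two.*

(c) *$2\le s<\infty$. On a set of positive measure, $\chi$ has no expansion of order greater than $2+(s-2)/(d+1)$.*

(d) *$s=\infty$. The points where $\chi$ is not differentiable are dense in $(0,1)^m$.*

Part (a) of Theorem 3 covers every rule for choosing multipliers or shifts with a bounded quadratic penalty. Hence the condition $s\ge d+1$ in Theorem 2 is sharp. By (b), so is the strict inequality in Theorem 1(b). By (c), the bound in Theorem 1(c) is within two of the best possible. The exponent $\beta$ that we obtain is small, and we do not determine its best value.

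*Remarks.* 1. The classical local theory of multiplier methods rests on second order sufficiency [1]. That condition alone gives linear convergence for a fixed large penalty [8]. Under further nondegeneracy assumptions, second order updates converge superlinearly [1], [3]. For the existence of saddle points of augmented Lagrangians see [11], [5].

2. Spingarn and Rockafellar [13] obtain the strong second order conditions for almost every simultaneous perturbation of $b$ and of a linear term in $f_0$. Here the objective is fixed. Theorem 3(d) shows that the smoothness hypothesis of [9, Theorem 4] may then fail at every point of a cube, even for $C^\infty$ data. For the loss of smoothness under minimization see also [10].

3. Theorem 1(a) is a direct combination of the theorems of Sard [12] and Alexandrov [6]. Parts (b) and (c) use Yomdin's method of replacing smooth functions by Taylor polynomials and applying semialgebraic geometry. He developed it for a quantitative Sard theorem and also applied it to maxima of smooth families [16], [17]. Approximating $\chi$ in this way gives (c), which exceeds order two only when $s>2(d+1)$. The main new argument, in Section 4, reaches the exact threshold. The examples in Theorem 3(a), (b), (d) build on Whitney's idea of a function with an interval of critical values [15].

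Below, $C$ denotes constants which may change from line to line.

## 2. A superlinearly convergent shifting method

In this section we deduce Theorem 2 from Theorem 1. Take $\varphi(v)=\frac r2|v+y|^2$. Then (1.2) is the unconstrained minimization of
$$f_0(x)+\tfrac r2\operatorname{dist}(f(x)-b+y,-\mathcal C)^2 .$$
By (A) it is solvable for $r>r_0$. We write $v_r(y)$ for the $v$-component of an arbitrary solution, and $\mathbf e_1,\dots,\mathbf e_m$ for the coordinate vectors.

**ALGORITHM 1**

*step 1:* Choose $r>2r_0$.

*step 2:* Put $k:=0$ and $y^0:=0$.

*step 3:* Compute $v^k=v_r(y^k)$ and the corresponding point $x^k$. If $v^k=0$, stop.

*step 4:* Compute $w^k=v_{r/2}(2y^k)$ and the matrix $D_k$ with columns
$$\big(v_r(y^k+|v^k|\mathbf e_i)-v^k\big)/|v^k|,\qquad i=1,\dots,m.$$

*step 5:* If $D_k$ is singular or $|w^k|>2^{-k}$, double $r$ and go to step 2. Otherwise put $y^{k+1}:=y^k-D_k^{-1}v^k$ and $k:=k+1$, and go to step 3.

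Fix $b$ such that $\chi(b+v)=\Pi(v)+\mathcal R(v)$, with a polynomial $\Pi$ and $\mathcal R(v)=o(|v|^2)$. Put
$$\lambda=-\nabla\Pi(0),\qquad H=\nabla^2\Pi(0),\qquad \omega(t)=t+\sup_{0<|v|\le t}\frac{|\mathcal R(v)|^{1/2}}{|v|}.$$
We call $r$ *sufficient* if

$$\chi(b+v)\ge\chi(b)-\lambda\cdot v-\tfrac r4|v|^2\qquad\text{for all }v. \tag{2.1}$$

Condition (A) gives $\chi(u)\ge-C-\frac{r_0}2|u|^2$. Together with the expansion, this shows that all large $r$ are sufficient.

**LEMMA 1.** *Let $r$ be sufficient, $B=I+H/r$ and $e=y-\lambda/r$. Then $B\succeq\frac12I$ and $|v_r(y)|\le4|e|$. For small $|e|$,*
$$|v_r(y)+B^{-1}e|\le C\,\omega(4|e|)\,|e|.$$
*This holds uniformly for sufficient $r$ bounded away from zero.*

*Proof.* The bound on $B$ follows from (2.1). By (1.3), $v=v_r(y)$ minimizes
$$\tfrac1r\big(\chi(b+v)-\chi(b)+\lambda\cdot v\big)+\tfrac12|v|^2+e\cdot v .$$
Comparison with $0$ gives $\frac14|v|^2+e\cdot v\le0$, so $|v|\le4|e|$.

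Let $\bar v=-B^{-1}e$. Up to a constant, the minimized function is the sum of $\frac12(v-\bar v)\cdot B(v-\bar v)$, of $\mathcal R(v)/r$, and of the terms of $\Pi/r$ of degree at least three. Comparison with $\bar v$ therefore gives
$$\tfrac14|v-\bar v|^2\le C|e|^2|v-\bar v|+C\omega(4|e|)^2|e|^2 .$$
Since $\omega(t)\ge t$, the assertion follows. ∎

*Proof of Theorem 2.* Let $r$ be sufficient and let $e^k=y^k-\lambda/r$ be small. Lemma 1 shows that $|v^k|$ is comparable to $|e^k|$ and that $D_k=-B^{-1}+O(\omega(20|e^k|))$. Hence $D_k$ is invertible and

$$|e^{k+1}|\le C\,\omega(20|e^k|)\,|e^k|. \tag{2.2}$$

If $r$ is large, then $r/2$ is also sufficient and $|e^0|=|\lambda|/r$ is small. By (2.2) the errors are then at least halved in every iteration, and $|w^k|\le8|e^k|\le2^{-k}$. So $r$ is doubled only finitely often.

If the algorithm stops, (1.3) shows that $x^k$ solves (1.1). Otherwise consider the final value of $r$. We have $|w^k|\le2^{-k}$, and $w^k$ minimizes
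$$\chi(b+v)+ry^k\cdot v+\tfrac r4|v|^2 .$$
If $e^k\ne0$, comparison with $v=-2^{1-k}e^k/|e^k|$ gives $|e^k|2^{-k}\le C4^{-k}$ for large $k$. Thus $e^k\to0$. Passing to the limit in the minimality of $w^k$, we obtain (2.1). So the final $r$ is sufficient, and (2.2) gives
$$|v^{k+1}|\le C\,\omega(C|v^k|)\,|v^k| .$$
An expansion of order $p\in(2,4]$ yields $\omega(t)=O(t^{p/2-1})$. The three rates now follow from Theorem 1. The assertions on $x^k$ follow from (1.3) and (A). ∎

## 3. Reduction to minimum functions

We call $\chi$ a *minimum function of class $C^s$ with $d$ parameters* near a point if, after a translation of that point to $0$ and a dilation,

$$\chi(u)=\min_{z\in Z}F(u,z)=\min_{z\in Z'}F(u,z)\qquad(|u|\le4). \tag{3.1}$$

Here $Z\subset\mathbf R^d$ is compact, $Z'$ is its closed $1$-neighbourhood, and $F$ is of class $C^s$ near $\{|u|\le4\}\times Z'$. The minimum of finitely many such functions is again one, since the parameter sets can be placed far apart.

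For $s\ge2$ such a function is semiconcave, that is, $\chi(u)-C|u|^2$ is concave. By Alexandrov's theorem it has a quadratic expansion with remainder $o(|v|^2)$ almost everywhere. Sections 4 and 5 prove the following improvement.

**THEOREM 4.** *Let* (3.1) *hold with $d\ge1$ and $s\ge2$. At almost every $b$ with $|b|<1$:*

(i) *if $s>d+1$, then $\chi$ has an expansion of order $2+\beta$, where $\beta=\beta(s,d,m)\in(0,1)$;*

(ii) *$\chi$ has an expansion of every order $p<s/(d+1)$.*

*Proof of Theorem 1.* Introduce squared slack variables. Put $\tilde x=(x,t_{l+1},\dots,t_m)$, and let $\tilde f_i=f_i$ for $i\le l$ and $\tilde f_i=f_i+t_i^2$ for $i>l$. Then
$$\chi(u)=\inf\{f_0(x)\mid\tilde f(\tilde x)=u\}.$$
By (A), the sets $\{|\tilde f|\le c,\ f_0\le c\}$ are compact. So the infimum is attained for feasible $u$, and $\chi$ is lower semicontinuous.

Let $b_0$ be a feasible regular value of $\tilde f$. Cover its compact solution set by the inner parts $|z|<1$ of finitely many $C^s$ charts $(u,z)\mapsto\tilde x$. These are defined for $u$ near $b_0$ and $z\in\mathbf R^{n-l}$, $|z|<3$, and satisfy $\tilde f(\tilde x)=u$.

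The charts show that $\chi$ is upper semicontinuous at $b_0$. By compactness, the solutions for all nearby $u$ also lie in the inner parts. Expressing $f_0$ in the charts, we see that $\chi$ is a minimum function with $n-l$ parameters near $b_0$.

If $l\ge1$, then $n-l=d$, and Sard's theorem shows that almost every value is regular. Alexandrov's theorem and Theorem 4, applied on countably many balls, finish this case.

Now let $l=0$. Let $\chi_j$ be the primal functional obtained by turning the $j$-th constraint into an equation, and put $\hat\chi=\min_j\chi_j\ge\chi$. Almost every feasible $b_0$ is regular for all these problems. It is then regular for the original one too, because a point with all $t_i\ne0$ is automatically regular. So $\chi$ is semiconcave on a ball around $b_0$, which proves (a). We work in that ball and consider expansions of order $p>2$.

On the open set $O=\{\chi<\hat\chi\}$ no solution has an active constraint. Every point of $O$ is therefore a local maximum point of the Lipschitz function $\chi$, and $\chi$ is locally constant on $O$.

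We may thus suppose $b_0\notin O$. By lower semicontinuity, those $\chi_j$ which are infinite at $b_0$ play no role nearby. So $\hat\chi$ is a minimum function with $n-1=d$ parameters near $b_0$, and it has the required expansions almost everywhere. It remains to treat points $b\in\partial O$ at which $\chi$ is differentiable and $\hat\chi$ has an expansion $\Pi_b$ of order $p$.

For $u\in O$, semiconcavity gives $\chi(u+v)\le\chi(u)+C|v|^2$. Letting $u\to b$, we obtain $\nabla\chi(b)=0$. Since $\hat\chi-\chi\ge0$ vanishes at $b$, also $\nabla\Pi_b(0)=0$.

Let $E_k$ be the set of these points for which the remainder is at most $k|v|^p$ when $|v|\le1/k$. For nearby $b,b'\in E_k$, comparison of the two polynomials on a ball of radius $|b'-b|$ gives
$$|\nabla\Pi_b(b'-b)|\le C|b'-b|^{p-1}.$$
As $\nabla\Pi_b$ has degree less than $p-1$, the polynomial $\Pi_b$ is constant at every density point $b\in E_k$.

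For such $b$ we have $|\chi(u)-\chi(b)|\le k|u-b|^p$ at all nearby $u\notin O$. If $u\in O$, then $\chi$ is constant along the segment from $u$ towards $b$ until it leaves $O$. So the same estimate holds. ∎

## 4. Expansions of order greater than two

We prove Theorem 4(i). We may suppose $s=d+1+\alpha$ with $0<\alpha<1$. In particular, the second derivatives of $F$ are $\alpha$-Hölder. Measure means outer measure where necessary.

A semialgebraic set has *bounded complexity* if it is described by boundedly many polynomial conditions of bounded degree, with arbitrary coefficients. Projections and cylindrical decompositions preserve this property [2]. We need the following consequence.

**(S)** A bounded semialgebraic set of bounded complexity splits into boundedly many parts such that any two points of a part are joined in it by a piecewise $C^1$ path. Along this path the first coordinate is monotone and each coordinate has boundedly many intervals of monotonicity.

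Indeed, each cell of a cylindrical decomposition is the image of a product of points and open intervals under a semialgebraic homeomorphism of bounded complexity which preserves the first coordinate. The images of segments are the required paths.

We first work on a line. Let (3.1) hold for a real variable $u\in[-3,3]$. Constants will depend only on $s$, $d$, $Z$ and a bound for the $C^s$ norm of $F$. Choose a minimizer $z(u)\in Z$ and put
$$x(u)=(u,z(u)),\qquad q(u)=F_u(x(u)).$$
Then $F_z(x(u))=0$. We call $A$ an *upper curvature at $u$ with radius $\rho$* if
$$\chi(u+t)\le\chi(u)+q(u)t+\tfrac12At^2\qquad(|t|\le\rho).$$
If this holds at two points $u<u'\le u+\rho$, addition of the two inequalities gives

$$q(u')-q(u)\le A(u'-u). \tag{4.1}$$

A fixed constant is an upper curvature everywhere. So $q(u)-Cu$ is nonincreasing, $q$ has bounded variation, and $q=\chi'$ almost everywhere.

Let $K$ be a large real parameter. We call $u\in[-2,2]$ an *$(\ell,\epsilon)$-point* if there are $u_-,u_+\in[-2,2]$ and a number $A$ such that:

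- $u-u_-$ and $u_+-u$ both lie in $[\ell,K\ell]$;
- $A$ is an upper curvature with radius $2K\ell$ at $u_-$, $u$ and $u_+$;
- $q(u_+)-q(u_-)\ge(A-\epsilon)(u_+-u_-)$.

Thus (4.1) is almost an equality on an interval around $u$. We show that most points have this property at some scale, and then pass to one common scale.

**LEMMA 2.** *There is an integer $i_0=i_0(s,d)$ such that, for large $K$, every point of $[-2,2]$ outside a set of measure $C/K$ is a $(K^{-i},K^{-8})$-point for some integer $i\in[2,i_0]$.*

*Proof.* Fix integers $a\ge4/\alpha$ and $c\ge(a+5)/\alpha$. Put $R_0=K^9$ and $R_{j+1}=R_j^{2c(d+2)}$. With $R=R_j$, $0\le j\le d$, we associate the lengths
$$\rho=R^{-a},\qquad\delta=R^{-c},\qquad\eta=R^{-a-3}\delta^d .$$
They are integer powers of $K$, and $\rho>\delta>\eta$. Let $K^{-i_0}$ be the value of $\eta$ for $j=d$.

Outside a set of measure $C/K$, the derivative $q'(u)$ exists and is at least $-K$. Let $E$ consist of those points with this property for which the conclusion fails. We estimate the measure of $E$.

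*Choice of a direction.* Let $u\in E$. The function $F-\chi$ has a local minimum at $x(u)$, so there
$$\begin{pmatrix}F_{uu}+K&F_{uz}^T\\F_{uz}&F_{zz}\end{pmatrix}\succeq0 .$$
For an orthonormal eigenbasis $\xi_\nu$ of $F_{zz}$ with eigenvalues $\mu_\nu\ge0$, this gives $|F_{uz}\cdot\xi_\nu|^2\le CK\mu_\nu$.

One of the $d+1$ disjoint intervals $(1/R_{j+1},1/R_j]$ contains no eigenvalue. Assign such an index $j$ to $u$, use the corresponding $R,\rho,\delta,\eta$, and put
$$\zeta(u)=-\sum_{\mu_\nu>1/R}\frac{F_{uz}\cdot\xi_\nu}{\mu_\nu}\,\xi_\nu,\qquad S(u)=F_{uu}+F_{uz}\cdot\zeta(u).$$
The omitted eigenvalues are at most $\delta^{2d+4}$. Hence

$$|\zeta|+|S|\le CR,\qquad|F_{uz}+F_{zz}\zeta|\le C\sqrt K\,\delta^{d+2}\le\delta^{s-1}. \tag{4.2}$$

Apply Taylor's formula to $\chi(u+t)\le F(u+t,z(u)+t\zeta)$ for $|t|\le2\rho$. The second derivative at $t=0$ is $S+O(R\delta^{s-1})$, and the remainder is at most $CR^3\rho^\alpha t^2\le Ct^2/R$. So $S(u)+C/R$ is an upper curvature at $u$ with radius $2\rho$.

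*Division into classes.* Divide the points of $E$ with index $j$ into classes so that within a class:

- $u$ lies in an interval of length $\rho$;
- $z(u)$ lies in a cube of side $\delta$;
- $S(u)$ lies in an interval $[\sigma,\sigma+1/R]$.

There are at most $C\rho^{-1}\delta^{-d}R^2=C/(R\eta)$ classes. It is enough to cover each class by $C$ intervals of length $\eta$.

Fix a class. It has the common upper curvature $A=\sigma+C/R$ with radius $2\rho$. We say that two of its points $u<u'$ are *linked* if
$$q(u')-q(u)\ge(A-K^{-8})(u'-u).$$

Let $\ell\in[\eta,\rho/K]$ be an integer power of $K$. Suppose that a nonempty subset $Y$ of the class has diameter at most $K\ell$, and that its pairs at distance at least $\ell$ are linked. Any point of $Y$ in $(\inf Y+\ell,\sup Y-\ell)$ would be an $(\ell,K^{-8})$-point, contrary to the definition of $E$. Therefore

$$Y\ \text{ is the union of two sets of diameter at most }\ell. \tag{4.3}$$

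*From $\rho$ to $\delta$.* Let $u<u'$ belong to the class, with $u'-u\ge\delta$. Then $|x(u')-x(u)|\le C(u'-u)$. Consider the function $F_u+\zeta\cdot F_z$ with $\zeta=\zeta(u)$ fixed. Its values at $x(u)$ and $x(u')$ are $q(u)$ and $q(u')$. Its gradient at $x(u)$ is $(S,F_{uz}+F_{zz}\zeta)$. By (4.2),
$$|q(u')-q(u)-S(u)(u'-u)|\le C(\delta^{s-1}+R\rho^\alpha)(u'-u)\le\frac CR(u'-u).$$
As $R\ge K^9$, the two points are linked. Apply (4.3) with $\ell=\rho/K,\rho/K^2,\dots,\delta$. The number of steps does not depend on $K$. So the class splits into at most $C$ sets of diameter at most $\delta$.

*From $\delta$ to $\eta$.* For one such set $Y$, all points $x(u)$ lie in a cube $Q$ of side $\delta$. Let $P$ be a Taylor polynomial of $F$ of degree $d+1$ at a point of $Q$. The derivatives of $F-P$ of order $k\le2$ are $O(\delta^{s-k})$ on $Q$. Hence the points $(x(u),\zeta(u))$, $u\in Y$, lie in the set $\Sigma$ of all $(u,z,\zeta)\in Q\times\mathbf R^d$ with
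$$|\zeta|\le CR,\qquad|P_z|\le C\delta^{s-1},$$
$$|P_{uz}+P_{zz}\zeta|\le CR\delta^{s-2},\qquad P_{uu}+P_{uz}\cdot\zeta\ge\sigma-C/R .$$

Split $\Sigma$ according to (S), and split $Y$ correspondingly. Take $u<u'$ in the same part. Along the connecting path $u$ is nondecreasing, $z$ has variation at most $C\delta$, and $\zeta$ has variation at most $CR$. We integrate the identity
$$\mathrm d(P_u+\zeta\cdot P_z)=(P_{uu}+P_{uz}\cdot\zeta)\,\mathrm du+(P_{uz}+P_{zz}\zeta)\cdot\mathrm dz+P_z\cdot\mathrm d\zeta .$$
At the endpoints, $P_u+\zeta\cdot P_z$ differs from $q$ by at most $CR\delta^{s-1}$. Thus
$$q(u')-q(u)\ge(\sigma-C/R)(u'-u)-CR\delta^{s-1}.$$
By the choice of $c$,
$$R\delta^{s-1}=R\delta^{d}\delta^\alpha\le\eta/R .$$
So all pairs of the part at distance at least $\eta$ are linked. Applying (4.3) with $\ell=\delta/K,\dots,\eta$ completes the covering. ∎

**LEMMA 3.** *Let $Y$ be a nonempty set of $(\ell,\epsilon)$-points of diameter at most $\ell/2$. Then its points have a common upper curvature $\bar A$ with radius $2K\ell$ such that $q(u)-\bar Au$ is nonincreasing on $Y$ and has oscillation at most $66K^3\epsilon\ell$ there.*

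*Proof.* Let $u,u'\in Y$ have the numbers $A,A'$. Let $u_\pm$ belong to $u$, and put $L=u_+-u_-\le2K\ell$. Define
$$\psi(w)=\chi(w)-\chi(u_-)-q(u_-)(w-u_-)-\tfrac12A(w-u_-)^2 .$$
Then $\psi(u_-)=0$ and $\psi(u')\le0$. The upper curvature inequality at $u_+$, evaluated at $u_-$, gives
$$\psi(u_+)\ge\big(q(u_+)-q(u_-)-AL\big)L\ge-\epsilon L^2 .$$
Evaluate the upper curvature inequality at $u'$ at the points $u_\pm$, and take the convex combination which cancels the linear term. This yields
$$-\epsilon L^2\le\tfrac12(A'-A)(u_+-u')(u'-u_-).$$
Both distances are at least $\ell/2$, so $A'\ge A-32K^2\epsilon$. By symmetry, $|A-A'|\le32K^2\epsilon$.

Now fix $u$ and put $\bar A=A+32K^2\epsilon$. This is an upper curvature on $Y\cup\{u_-,u_+\}$. By (4.1), $q(w)-\bar Aw$ is nonincreasing on that set. Its decrease from $u_-$ to $u_+$ is at most $(32K^2+1)\epsilon L\le66K^3\epsilon\ell$. ∎

**LEMMA 4.** *There is $\gamma=\gamma(s,d)\in(0,1)$ with the following property. For small $h$, and for all $b\in[-1,1]$ outside a set of measure $Ch^\gamma$, there is a number $A$ with*
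$$|\chi(b+t)-\chi(b)-q(b)t-\tfrac12At^2|\le C|t|^{2+\gamma}\qquad(|t|\le h).$$

*Proof.* Define $K$ by $h=K^{-i_0-1}$. We first show that all points of $[-2,2]$ outside a measurable set $\mathcal N$ of measure $C/K$ are $(h,K^{-4})$-points.

Fix $\ell=K^{-i}$ with $2\le i\le i_0$. Let $Y$ be the set of $(\ell,K^{-8})$-points in an interval of length $\ell/2$, and take $\bar A$ from Lemma 3.

Consider the points $u\in Y$ for which $Y$ misses $[u+h,u+Kh]$. Within any interval of length $Kh$ they form a set of diameter at most $h$. Their measure is therefore at most $C\ell/K$. The same holds for $[u-Kh,u-h]$.

For each remaining $u$, choose $u_\pm\in Y$ in these two intervals. Then $u$ is an $(h,K^{-4})$-point unless $q(w)-\bar Aw$ decreases by more than $K^{-4}(u_+-u_-)$ between $u_-$ and $u_+$. The total decrease on $Y$ is at most $66K^{-5}\ell$. By Vitali's covering lemma, the intervals $[u_-,u_+]$ with this defect cover a set of measure at most $C\ell/K$.

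Summing over $O(1/\ell)$ intervals and over $i$, and using Lemma 2, we obtain $\mathcal N$.

Now put $J_b=[b-h/4,b+h/4]$. By Fubini's theorem and Chebyshev's inequality, all $b\in[-1,1]$ outside a set of measure $CK^{-1/4}$ satisfy
$$b\notin\mathcal N,\qquad|\mathcal N\cap J_b|\le K^{-1/2}h,\qquad\operatorname{Var}(q;J_b)\le K^{1/4}h .$$
Lemma 3, applied to $J_b\setminus\mathcal N$, gives a number $A_h$ with
$$|q(u)-q(b)-A_h(u-b)|\le66h/K\qquad(u\in J_b\setminus\mathcal N).$$
Some such $u$ has $|u-b|\ge h/8$, so $|A_h|\le CK^{1/4}$. On $J_b\cap\mathcal N$ the left side is therefore at most $CK^{1/4}h$. Put $\gamma=1/(4i_0+4)$, so that $K^{-1/4}=h^\gamma$. Integration gives

$$|\chi(b+t)-\chi(b)-q(b)t-\tfrac12A_ht^2|\le Ch^{2+\gamma}\qquad(|t|\le h/4). \tag{4.4}$$

Finally, apply (4.4) at the scales $h_k=2^{2-k}h$, $k\ge0$. The exceptional sets have total measure at most $Ch^\gamma$. For any other $b$ we have $|A_{h_k}-A_{h_{k+1}}|\le Ch_k^\gamma$, and $A=\lim A_{h_k}$ has the required property. ∎

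*Proof of Theorem 4(i).* At a point $b$ where Alexandrov's expansion exists, let $\mathcal R_b(v)$ be its remainder. Fix a unit vector $e$. Lemma 4 applies, with uniform constants, on all lines parallel to $e$ which meet the unit ball. By Fubini's theorem,

$$|\mathcal R_b(te)|\le C|t|^{2+\gamma}\qquad(|t|\le h) \tag{4.5}$$

holds for all $b$ in the unit ball outside a set of measure $Ch^\gamma$.

Put $\beta=\gamma/(2m)$. For each $h=2^{-k}$ choose an $h^\beta$-net of the unit sphere with at most $Ch^{-\gamma/2}$ elements. By the Borel–Cantelli lemma, almost every $b$ satisfies (4.5) for all large $k$ and all directions of the $k$-th net.

The function $\mathcal R_b$ is semiconcave and is $O(h^2)$ for $|v|\le2h$. Hence its Lipschitz constant for $|v|\le h$ is $O(h)$. Passing to the nearest direction of the net, we get $\mathcal R_b(v)=O(h^{2+\beta})$ for $|v|\le h$. ∎

## 5. Expansions of high order

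We use two further published results.

**(V)** If a semialgebraic set of bounded complexity and dimension at most $m-j$ lies in a cube of side $\delta$ in $\mathbf R^m$, then for $t\le\delta$ its $t$-neighbourhood has measure at most $Ct^j\delta^{m-j}$ [17, Chapter 5].

**(DS)** Consider a sequence on $N$ symbols in which neighbouring terms differ and alternating subsequences $i,j,i,j,\dots$ have bounded length. For every $\epsilon>0$ it has at most $C_\epsilon N^{1+\epsilon}$ terms [4].

*Proof of Theorem 4(ii).* We may suppose that $s$ is finite and $p>0$ is not an integer. Choose $\vartheta$ with $p(d+1)/s<\vartheta<1$, and an integer $k\ge p/(1-\vartheta)$. For small $h$ put
$$\delta=h^{p/s},\qquad\tau=h^\vartheta .$$

Cover $Z$ by $N\le C\delta^{-d}$ closed cubes of side $\delta$ contained in $Z'$. Let $Q$ be a cube of a grid of side $\delta$ covering the unit ball of $\mathbf R^m$. On the product of $Q$ with the $i$-th cube, replace $F$ by a Taylor polynomial and minimize over $z$. This gives continuous, uniformly bounded semialgebraic functions $g_1,\dots,g_N$ of bounded complexity with

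$$|\chi-\min_ig_i|\le C\delta^s=Ch^p\quad\text{on }Q. \tag{5.1}$$

Let $i(u)$ be the least minimizing index. Let $\Gamma_{ij}$ be the boundary of $\Omega_{ij}=\{g_j<g_i\}$ in the interior of $Q$. Outside a relatively closed set $\Gamma_{ij}^0$ of bounded complexity and dimension at most $m-2$, this boundary is a $C^1$ hypersurface on which the first index of a largest absolute coordinate of the normal is locally constant. For $m=1$ the set $\Gamma_{ij}^0$ is empty.

Put $T=C_1\tau^{-k}$ with a large constant $C_1$. Outside a closed set $\Gamma_i$ of bounded complexity and dimension at most $m-1$, the function $g_i$ is of class $C^k$ and the signs of $\partial^\nu g_i\pm T$, $|\nu|=k$, are locally constant.

With a large constant $C_2=C_2(m)$, discard the points $b\in Q$ of the following three kinds:

1. $b$ is within $C_2\tau$ of $\partial Q$ or of some $\Gamma_i$;
2. $b$ is within $C_2\tau$ of some $\Gamma^0_{ij}$;
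3. $i(\cdot)$ is not constant on some coordinate segment with centre $b$ and half-length $C_2\tau$.

Along a line, the order of two of the functions changes boundedly often. So (DS) bounds the number of changes of $i(\cdot)$. By (V) and Fubini's theorem, the discarded fraction of $Q$ is at most
$$C_\epsilon N^{1+\epsilon}\tau/\delta+C(N\tau/\delta)^2 .$$
Since $N\tau/\delta\le Ch^{\vartheta-p(d+1)/s}$, for small $\epsilon$ this is bounded by a constant times a positive power of $h$.

Let $b$ be a remaining point and $i=i(b)$. We claim that $\min_jg_j=g_i$ on the ball $|u-b|<\tau$. Otherwise some $\Gamma_{ij}$ meets this ball. Near such a point it is a graph over a coordinate hyperplane, with partial derivatives bounded by one.

Because $b$ is not of the first two kinds, the graph can be continued along a segment in that hyperplane up to the projection of $b$. It then crosses a coordinate line through $b$ transversally, at distance less than $C_2\tau$. At least one side of the graph belongs to $\Omega_{ij}$ there. So $b$ is of the third kind, a contradiction.

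For $|\nu|=k$, a difference quotient of $g_i$ of order $\nu$ at $b$ with step $\tau/(2k)$ is smaller than $T$ in absolute value. It equals $\partial^\nu g_i$ at some point of the ball. The ball misses $\Gamma_i$, so $|\partial^\nu g_i|<T$ throughout it. Taylor's formula and (5.1) give a polynomial $\Pi_h$ of degree less than $k$ with
$$|\chi(b+v)-\Pi_h(v)|\le C(h/\tau)^k+Ch^p\le Ch^p\qquad(|v|\le h).$$

By the Borel–Cantelli lemma, almost every $b$ has this property for all small dyadic $h$. The coefficients of $v^\nu$ in $\Pi_h$ and $\Pi_{h/2}$ differ by $O(h^{p-|\nu|})$. For $|\nu|<p$ they converge at this rate, and for $|\nu|>p$ they are $O(h^{p-|\nu|})$. The limits of the former define an expansion of order $p$. ∎

## 6. Sharpness of the assumptions

We use Whitney's extension theorem in the following form [14, Chapter VI]. Let $M$ be compact. Suppose that polynomials $P_x$, $x\in M$, of degree at most $s$ satisfy
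$$\partial^\nu(P_x-P_{x'})(x)=o(|x-x'|^{s-|\nu|})\qquad(|\nu|\le s)$$
uniformly. Then $x\mapsto P_x(x)$ has a $C^s$ extension. Its value at $\xi\notin M$ is a convex combination of values $P_x(\xi)$ with $|x-\xi|\le C\operatorname{dist}(\xi,M)$. The weights depend only on $M$ and $\xi$.

We also need a Cantor set $\mathcal K\subset[0,1]$. In step $j$ of its construction, remove a middle interval of length $2^{-j}j^{-2}$ from each of the $2^{j-1}$ remaining intervals. The points of $\mathcal K^N$ correspond to sequences of digits $a_j\in\{0,\dots,2^N-1\}$. Put
$$W_j=\sum_{i\le j}a_i2^{-Ni},\qquad W=\lim_jW_j .$$
Then $W$ maps $\mathcal K^N$ continuously onto $[0,1]$. If the digits of $\xi$ and $\xi'$ first differ at place $j$, then

$$|\xi-\xi'|\ge2^{-j}j^{-2},\qquad|W(\xi)-W(\xi')|\le2^{-N(j-1)}. \tag{6.1}$$

*Proof of Theorem 3.* In each case we construct a Lipschitz function $g$ on $\mathbf R$, functions $G,f_1$ of class $C^s$ on $\mathbf R^{d+1}$, and a compact set $M$, such that $f_1$ grows at most linearly and

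$$G\ge g\circ f_1,\qquad G=g\circ f_1\ \text{ on }M,\qquad f_1(M)=[0,1]. \tag{6.2}$$

These data define a problem as follows. Let $L$ exceed the Lipschitz constant of $g$. Let $\theta\ge0$ be smooth, zero on $M$, and equal to $|\xi|^2$ for large $|\xi|$. Use the $n$ variables $\xi\in\mathbf R^{d+1}$ and $x_i$, $2\le i\le l$. Put $f_i=x_i$ for these indices, put $f_i=0$ for the remaining $i\ge2$, and let
$$f_0=G(\xi)-Lf_1(\xi)+\theta(\xi)+\sum_{2\le i\le l}x_i^2 .$$
Condition (A) holds with $r_0=0$. The function $g(t)-Lt$ is strictly decreasing. Whether the first constraint is an equation or an inequality, we therefore have, for feasible $u$,
$$\chi(u)=\chi_1(u_1)+\sum_{2\le i\le l}u_i^2,\qquad\chi_1(t)=g(t)-Lt\ \text{ on }[0,1].$$

(a) After increasing $s$, we may suppose that it is not an integer. Let
$$g(t)=\sum_{j\ge1}n_j^{-3/2}\cos(2\pi n_jt),\qquad n_j=2^{j^2}.$$
For $h=1/(2n_j)$, the terms after the $j$-th have period $h$. Consequently
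$$\frac{g(t+h)+g(t-h)-2g(t)}{h^2}=-16n_j^{1/2}\cos(2\pi n_jt)+o(n_j^{1/2}).$$
For almost every $t$, the binary digits in places $j^2+1,j^2+2,j^2+3$ all vanish for infinitely many $j$. For such $t$ the second difference quotients are unbounded below as $h\to0$.

Take $M=\mathcal K^{d+1}$. Since $s<d+1$, (6.1) gives $|W(\xi)-W(\xi')|=o(|\xi-\xi'|^s)$. Extend $W$ and $g\circ W$, using constant polynomials, to $C^s$ functions $f_1$ and $G_1$. Then
$$|G_1-g\circ f_1|\le C\operatorname{dist}(\cdot,M)^s .$$
Let $\Delta$ be the regularized distance from $M$ [14, Chapter VI]. The function $\Delta^s$ is of class $C^s$, and $G=G_1+C\Delta^s$ satisfies (6.2) for large $C$.

Suppose that a subsequence of $\{x^k\}$ converges to a solution of (1.1), and put $u^k=b+v^k$. Along this subsequence $u_1^k\to b_1$. For $l\ge1$ this follows from the first equation. For $l=0$ it follows from (1.3), because $\chi_1$ is nonincreasing, and strictly decreasing on $[0,1]$.

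Let $r$ be the common Lipschitz constant. Comparing $v^k$ with $v^k\pm h\mathbf e_1$ in (1.3), we obtain
$$g(u_1^k+h)+g(u_1^k-h)-2g(u_1^k)\ge-rh^2$$
for small $h$ and large $k$. In the limit this holds at $b_1$, which is impossible for almost every $b$.

(b) and (d). Use the digits of $z\in\mathcal K^d$. Put $\epsilon_j=j^{-2d-4}$ in case (b) and $\epsilon_j=2^{-j^2}$ in case (d). Define
$$g(u)=-\sum_j\epsilon_j\int_0^u2^{-dj}\lfloor2^{dj}t\rfloor\,\mathrm dt\quad(0\le u\le1),\qquad\pi(z)=\sum_j\epsilon_jW_j(z).$$
The function $g$ is concave. The affine function
$$P_z(u)=g(W(z))-\pi(z)\,(u-W(z))$$
supports it from above at $W(z)$. Extend $g$ to $\mathbf R$ as $\min_zP_z$.

Suppose that $z,z'$ first differ at place $j$, and put $\tau_j=\sum_{i\ge j}\epsilon_i$. The slope of $P_z-P_{z'}$ is $O(\tau_j2^{-dj})$. This difference vanishes between $W(z)$ and $W(z')$, so its value at $W(z)$ is $O(\tau_j2^{-2dj})$.

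By (6.1), Whitney's conditions hold on $M=\{(W(z),z)\mid z\in\mathcal K^d\}$. They hold with $s=d+1$ in case (b), and with every finite $s$ in case (d). The extension $G$ is a convex combination of the $P_z$, so (6.2) holds with $f_1(u,z)=u$.

At each multiple of $2^{-dj}$ in $(0,1)$, the derivative $g'$ jumps down by at least $\epsilon_j2^{-dj}$. This proves (d).

Since $g'$ is a pure jump function, $g''=0$ almost everywhere. At such a point, an expansion of order $p\in(2,3]$ would make the second differences $O(h^p)$. But for $h=2\cdot2^{-dj}$, the nearest of the above jumps and concavity give
$$g(t+h)+g(t-h)-2g(t)\le-\epsilon_jh^2/4 .$$
As $\epsilon_j$ decays only like a power of $j$, this proves (b).

(c) For $j\ge j_0$, with $j_0$ large, put $\delta_j=2^{-j}$. Choose $m_j\asymp\delta_j^{-d}j^{-2}$ disjoint balls of radius $\delta_j$ in $[0,1]^d$, using disjoint slabs of thickness $j^{-2}$ for different $j$. Put
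$$N_j=m_j/(2\delta_j),\qquad\ell_j=j^{-2}/N_j .$$
For $0\le i\le N_j$, let $\xi_{ij}$ have first coordinate $i/N_j$, followed by the centre of ball number $i\bmod m_j$. The open balls of radius $\delta_j$ around the points $\xi_{ij}$ are disjoint.

Take a smooth $\psi\ge0$, supported in the open unit ball, with $\psi(0)=1$. Define
$$G(\xi)=\sum_{i,j}\frac{\delta_j^{s-2}}{j}\,\psi\Big(\frac{\xi-\xi_{ij}}{\delta_j}\Big)\big(|\xi-\xi_{ij}|^2-\ell_j^2\big).$$
The supports are disjoint, and each term has $C^s$ norm $O(1/j)$. So $G$ is of class $C^s$. With $g(u)=\min_zG(u,z)$ and $f_1(u,z)=u$, condition (6.2) holds on a compact set of minimizers.

The function $g$ vanishes outside the intervals $|u-i/N_j|<\ell_j$, whose total length is less than one. At a density point of $\{g=0\}$, the polynomial of any expansion must be zero. But within distance $1/N_j$ of every point of $[0,1]$ there is a point where
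$$g\le-j^{-1}\delta_j^{s-2}\ell_j^2=-N_j^{-2-(s-2)/(d+1)+o(1)} .$$
This excludes every order greater than $2+(s-2)/(d+1)$. ∎
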